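# THE PRICE OF ONE-STEP DYNAMIC MODEL SELECTION IN TIME-VARYING GAUSSIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The periods during which the edges of a time-varying network are absent are often selected by minimizing a single criterion. We show that this strategy has a limit that no choice of penalty removes. We consider a Gaussian network with $p$ nodes, observed independently on $n\ge3$ subjects at $m$ common time points. The result covers global minimizers of likelihood or regression losses with an arbitrary nonrandom penalty, convex or not, as well as information criteria and posterior modes. On a family of large networks with weak but long-lasting edges, each such method, with high probability, either reports a false edge or misses almost all edges entirely.

This gives exact rates when $p\ge m^7$ and both $m$ and $n/\log p$ exceed a constant. For disjoint edges that grow linearly to a plateau, the best worst-case $L_2$ error of these methods, subject to avoiding false edges, has order $\min\{(\log p/n)^{1/2},(\log p/(nm))^{1/3}\}$. For disjoint edges that appear abruptly, with $m\log p\le n^2$, it has order $(\log p/n)^{1/2}$, the rate from a single time point. A polynomial-time two-step procedure avoids false edges and attains $(\log p/(nm))^{1/2}$ in both cases.

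*Key words and phrases:* Dynamic network; Influence of convex sets; Local sparsity; Model selection consistency; Nonconvex penalty; Oracle property.

## 1. Introduction

In brain imaging and genomic studies, an association between two variables may be present during one period and absent during another. An estimator of a time-varying network therefore has two tasks. It should be exactly zero where an association is absent, a property known as sparsistency, and it should be accurate elsewhere.

Xue, Shu and Qu (2020) address both tasks with a single penalized fit. They expand each partial correlation in B-splines and penalize overlapping groups of adjacent coefficients. For a fixed number of nodes, they state a sparsistency theorem and an $L_2$ rate whose best order is $(nm)^{-1/3}$. They set their one-step approach beside the two-step method of Zhou, Wang and Wang (2013), and they leave high-dimensional networks for future work. Other penalties for changing networks or locally sparse functions include those of Kolar and Xing (2012), Hallac et al. (2017) and Lin et al. (2017). The question behind this literature is whether a sufficiently well designed penalty can perform both tasks at the best possible rate.

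Known lower bounds do not settle this question. Leeb and Pötscher (2008) and Yang (2005) show that sparsistency inflates the worst-case risk. Their results concern arbitrary sparsistent procedures, so they do not separate penalization from other approaches. Bounds specific to penalization restrict the penalty. Zhang, Wainwright and Jordan (2017) treat coordinate-separable penalties in sparse regression, Bellec (2018) and Celentano and Montanari (2022) treat convex penalties, and Fan and Guan (2018) treat total variation. We know of no earlier polynomial gap that holds for every penalty.

We prove such a gap for large Gaussian networks. The penalty may be nonconvex, may couple all edges and all times, and may be chosen by any data-dependent rule from a fixed list of at most $p^{1/100}$ penalties. For example, let $m=n$ and $p=n^7$. Up to logarithms, the best sparsistent penalized estimator has error $n^{-1/2}$ for edges that appear abruptly and $n^{-2/3}$ for edges that appear linearly. A sparsistent two-step estimator has error $n^{-1}$ for both.

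The reason is that a criterion uses the sample covariance of an isolated pair of nodes only at those times when the candidate joins the pair. Start with a pair that is never associated, and add a weak signal one short window at a time, working backward from the last time point. Each new window looks like noise in a null region, so a sparsistent method must leave it empty. The winning candidate then does not depend on that window, and it stays the same. After the last window, the edge is easy to detect, but it has never been selected.

The main difficulty is that the chance of a false edge could accumulate over many windows. We show that the data leading to no false edge form a convex set in the null coordinates, and that a typical window has little influence on such a set. For this we adapt a random-walk argument of Black, Blais and Harms (2024).

Our lower bounds concern global minimizers with nonrandom penalties. Weights computed from a pilot fit, as in the adaptive LASSO that Xue, Shu and Qu implement, are not covered. The results therefore do not contradict their theorems, which are also pointwise in the true network.

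Section 2 defines one-step selection, and Section 3 describes the two-step procedure. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Time-varying networks and one-step selection

Let $t_u=u/m$ for $u=1,\ldots,m$, and let $N=nm$. At time $t_u$ we observe $n$ vectors with distribution $N_p(0,\Sigma(t_u))$. All $N$ vectors are independent. Let $S_u$ be the average of their outer products at time $t_u$, and let $S=(S_1,\ldots,S_m)$. With $\Sigma^{-1}(t)=(\sigma^{ij}(t))$, the partial correlations are $\rho^{ij}=-\sigma^{ij}/(\sigma^{ii}\sigma^{jj})^{1/2}$.

We write $g(u)$ or $g(t_u)$ for a function on the grid, and set $\langle g,g'\rangle=m^{-1}\sum_ug(u)g'(u)$ and $\|g\|^2=\langle g,g\rangle$. An interval is a set of consecutive grid points. An edge $\{i,j\}$ selected at time $t_u$ is *false* if $\rho^{ij}(t_u)=0$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

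**Definition.** Consider a totally ordered set of candidates $\theta$. Each has graphs $G_1(\theta),\ldots,G_m(\theta)$ and a nonrandom criterion $F_\theta(S)\in[-\infty,\infty)$ satisfying the following conditions.

**A1:** $F_\theta$ is a concave function of $S$.

**A2:** $F_\theta$ depends only on the entries $(S_u)_{ij}$ for which $i=j$, or $i$ and $j$ lie in the same connected component of $G_u(\theta)$.

A *one-step selector* returns the graphs of the first candidate that minimizes $F_\theta(S)$. A *one-step estimator* reports these graphs, together with any estimates $\hat\rho^{ij}$ that vanish off them.

We assume that the first minimizer exists almost surely, and that the events below are measurable. Condition A1 concerns the data. Nothing is assumed about the dependence on $\theta$, and refitting after selection is allowed.

The penalized likelihood
$$
\sum_u\{\operatorname{tr}(\Theta_uS_u)-\log\det\Theta_u\}+P(\Theta_1,\ldots,\Theta_m) \tag{2.1}
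$$
is affine in $S$ and satisfies A2 for every penalty $P$. So does the joint regression criterion of Peng et al. (2009) and Xue, Shu and Qu (2020),
$$
\frac1{2m}\sum_u\sum_i\omega_{iu}\,b_{iu}'S_ub_{iu}+P(\theta). \tag{2.2}
$$
Here $b_{iu}$ has $i$th entry $1$ and $j$th entry $-\rho^{ij}(\sigma^{jj}/\sigma^{ii})^{1/2}$ at $t_u$. The $\sigma^{ii}$ and the weights $\omega_{iu}$ are either fixed or part of $\theta$. A spline constraint merely restricts the set of candidates.

Information criteria are included because an infimum of affine functions is concave. The sequence of graphs with the highest posterior probability, under any prior, is included because the logarithm of a Laplace transform is convex.

The lower bounds use only very simple networks. Let $p=2K$, and call $\{2k-1,2k\}$ the $k$th pair. In a *paired network*, all variances are one, different pairs are independent, and pair $k$ has correlation $\rho_k(t)$. This is also its partial correlation.

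## 3. Implementations

### 3.1 Algorithm

The two-step procedure starts from preliminary estimates $X^{ij}(u)$. For a paired network we take $X^{ij}(u)=(S_u)_{ij}$, which does not require the pairing to be known.

For a general sparse network, let column $i$ of $\tilde\Theta_u$ minimize $\|\vartheta\|_1$ subject to $\|S_u\vartheta-\mathbf e_i\|_\infty\le\lambda$ (Cai, Liu and Luo 2011). Following Janková and van de Geer (2015), put
$$
\hat\Theta_u=\tilde\Theta_u+\tilde\Theta_u'-\tilde\Theta_u'S_u\tilde\Theta_u,\qquad
X^{ij}(u)=-\frac{(\hat\Theta_u)_{ij}}{|(\hat\Theta_u)_{ii}(\hat\Theta_u)_{jj}|^{1/2}},
$$
with $X^{ij}(u)=0$ if the denominator vanishes. Let $\Pi_I$ be the orthogonal projection onto functions that are polynomials of degree at most $q_0$ on the interval $I$ and zero elsewhere.

**Algorithm 1.** For each $i<j$, with $X=X^{ij}$:

1. Over all $M$ and all piecewise polynomials $\tilde\rho$ with $M$ pieces of degree at most $q_0$, minimize $\|X-\tilde\rho\|^2+8\kappa^2M$.
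2. Call an interval $I$ *significant* if $\|\Pi_IX\|>\kappa+\beta(|I|/m)^{1/2}$. Let $\hat E$ be the union of all intervals that have at least $\eta m$ points and contain no significant interval. Set $\hat\rho^{ij}=0$ on $\hat E$, and $\hat\rho^{ij}=\tilde\rho$ elsewhere.

Step 1 is penalized model selection (Birgé and Massart 2001) and is solved by dynamic programming. Step 2 is a multiscale test in the spirit of Dümbgen and Spokoiny (2001). Both take polynomial time. Step 2 uses observations at times where the final estimate is zero as evidence that an edge has already begun.

### 3.2 Tuning parameters

The number $\eta\in(0,1]$ is the length of the shortest null interval to be protected. For an error probability $\delta\in(0,1/2]$, let $\Lambda=\log(pm/\delta)$ and take
$$
\lambda=C(\Lambda/n)^{1/2},\qquad \kappa=C(\Lambda/N)^{1/2},\qquad \beta=C\Lambda/n,
$$
with sufficiently large constants chosen in this order. For paired networks take $\beta=0$.

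## 4. Theory

We first describe the networks used in the lower bounds.

**C1:** We have $n\ge3$ and $p=2K$. The positive integers $w$ and $L$ satisfy $Lw\le m/2$. The height $a$ lies in $(0,a_0]$ for a small absolute constant $a_0$, and $\varphi:\{1,\ldots,w\}\to[0,1]$ is arbitrary. For $l=0,\ldots,L$, let $s_l=m-lw$ and
$$
f_l(u)=\begin{cases}0,&u\le s_l,\\ a\varphi(u-s_l),&s_l<u\le s_l+w,\\ a,&u>s_l+w.\end{cases}
$$
The network is paired, with $\rho_k=f_{J_k}$ for labels $J_k\in\{0,\ldots,L\}$.

A selected edge is *premature* if it is not one of the pairs, or if it joins pair $k$ at a time $u\le s_{J_k}$. Every premature edge is false. Let $\mathcal A$ be the event that no premature edge is selected. Let $\hat W$ be the fraction of pairs that are joined at one or more times. For a large absolute constant $C_0$, put
$$
R=\exp\{C_0(nwa^2+ma^4)\}.
$$

**Theorem 1.** *Under C1, let the labels be independent and uniform. Every one-step selector satisfies*
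$$
E(\hat W\,1_{\mathcal A})\le C\,L^{6/5}(R/p)^{1/5}.
$$

The selector may be designed with knowledge of the pairing and of $a,w,L,\varphi$. If $L\le p^{1/7}$ and $nwa^2+ma^4\le c\log p$, the bound tends to zero as $p\to\infty$. The selector then either reports a false edge or omits almost every pair at all times. Yet when $nwa^2$ has order $\log p$, a typical pair has a $z$-statistic of order $(L\log p)^{1/2}$.

The conclusion does not depend on a strict treatment of the boundary. With $\varphi\equiv0$, false edges during the $w$ time points before an onset do not count as premature.

Fewer nodes suffice in two situations. Call a selector *separable* if, on candidates that join only pairs, it splits into $K$ two-node problems. That is, these candidates form a lexicographically ordered product, and the criterion is a sum of $K$ criteria satisfying A1 and A2, one for each pair. Criteria (2.1) and (2.2) with edgewise penalties split in this way.

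**Theorem 2.** *Assume C1, and consider a one-step selector.*

*(a) Let $p\ge2$ and $J_2=\cdots=J_K=0$. Suppose that $P(\mathcal A)\ge1-\delta$ for every value of $J_1$. Then, for every value of $J_1$, pair 1 is ever joined with probability at most $3L(R\delta)^{1/2}$.*

*(b) Suppose that the selector is separable and that $P(\mathcal A)\ge1/2$ for every vector of labels. Then $E(\hat W1_{\mathcal A})\le2L(R/K)^{1/2}$ for every vector of labels.*

The next theorem gives the guarantee for the two-step procedure.

**C2:** At every $t_u$, the eigenvalues of $\Sigma(t_u)$ lie in $[1/B,B]$, and each node has at most $d_0$ neighbors.

**Theorem 3.** *Assume C2 and $n\ge C\Lambda$, with constants depending only on $B,d_0,q_0$. With probability at least $1-\delta$, Algorithm 1 has the following properties for all $i<j$. The estimate $\hat\rho^{ij}$ vanishes on every interval of at least $\eta m$ points on which $\rho^{ij}$ vanishes. For every piecewise polynomial $g$ with $M$ pieces of degree at most $q_0$,*
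$$
\|\hat\rho^{ij}-\rho^{ij}\|^2\le C\left\{\|g-\rho^{ij}\|^2+\frac{(M+\eta^{-1})\Lambda}{N}+\beta^2\right\}.
$$
*For paired networks, this holds with $X^{ij}(u)=(S_u)_{ij}$ and $\beta=0$.*

To compare the two approaches, let $\mathcal F_0$ and $\mathcal F_1$ consist of the paired networks with
$$
\rho_k(t)=a_k1(t>\tau_k)\qquad\text{and}\qquad\rho_k(t)=\min\{a_k,(t-\tau_k)_+\},
$$
respectively, where $a_k\in[0,1/2]$ and $\tau_k\in[1/2,1]$. An estimator *attains* $\epsilon$ on a class if, for every network in the class, with probability at least $1/2$ it reports no false edge and satisfies $K^{-1}\sum_k\|\hat\rho_k-\rho_k\|^2\le\epsilon^2$. Put
$$
r_0=(\log p/n)^{1/2},\qquad r_1=\min\{r_0,(\log p/N)^{1/3}\}.
$$

**Theorem 4.** *Let $\alpha\in\{0,1\}$, $p=2K\ge C$, $16\le m\le p$ and $n\ge C\log p$. If $\alpha=0$, assume also that $m\log p\le n^2$.*

*(a) If a one-step estimator attains $\epsilon$ on $\mathcal F_\alpha$, then*
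$$
\epsilon\ge c\min\{r_\alpha,\ p^{1/14}(\log p/N)^{1/2}\}.
$$
*This remains true if the selector is chosen by any data-dependent rule from a fixed list of at most $p^{1/100}$ one-step selectors.*

*(b) An estimator of the form (2.1), with a convex penalty, attains $Cr_\alpha$ on $\mathcal F_\alpha$.*

*(c) Algorithm 1 attains $C(\log p/N)^{1/2}$ on $\mathcal F_\alpha$.*

When $p\ge m^7$, the minimum in (a) equals $r_\alpha$, which is therefore the exact rate of one-step estimation. In this range, nonconvex penalties and posterior modes cannot improve on the order achieved by a convex penalty. For abrupt onsets, one-step estimation loses the whole factor $m^{1/2}$ that pooling over time should provide.

The networks behind Theorem 4(a) have weak edges. For convex penalties, barriers of the same form hold with two nodes and edges of constant strength.

**Theorem 5.** *Let $p=2$, $\sigma^{11}=\sigma^{22}=1$, $m\ge C$ and $n\ge C\log m$. Let $\hat\rho$ minimize (2.2) with the true $\sigma^{ii}$, unit weights, and a nonrandom proper lower semicontinuous convex penalty that is infinite outside $[-1,1]^m$. Suppose that, for every $\tau\in[1/2,1]$, when $\rho^{12}=\rho_\tau$,*
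$$
P\big(\hat\rho=0\text{ on }[0,\tau],\ \|\hat\rho-\rho_\tau\|\le r\big)\ge1-\delta_0,
$$
*where $\delta_0>0$ is a small absolute constant.*

*(a) If $\rho_\tau(t)=(t-\tau)_+$ and $m^2\ge n$, then $r\ge cN^{-1/3}$.*

*(b) If $\rho_\tau(t)=\frac12\,1(t>\tau)$, then $r\ge cn^{-1/2}$.*

Thus a fixed convex penalty cannot improve on the order $N^{-1/3}$ of Xue, Shu and Qu (2020), even when only one number is unknown. For $m=n$, Theorem 3 gives error $O(n^{-1}\log n)$ on both families.

## 5. Discussion

In the regimes above, the loss comes from using one criterion both to fit an edge and to decide when it is absent. A better penalty cannot remove the loss, while a separate test for the null regions does. The lower bounds remain valid in any larger model that contains our networks, including models that allow dependence over time. Theorem 3 uses independence.

Several questions remain. We do not claim that the power of $m$ in the condition $p\ge m^7$ is optimal, and we do not treat random observation times. Local minimizers, kernel-smoothed losses, data-dependent constraints, thresholding after the fit and adaptive weights fall outside our definition. It would be useful to know which of these devices attain the rate of Algorithm 1.

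## Supplementary Materials

### S1. Lemmas

For probability measures $Q\ll\nu$, call $\int(dQ/d\nu)^2d\nu$ the *second moment* of $Q$ relative to $\nu$. It equals $1+\chi^2(Q,\nu)$.

Consider one pair with correlation $\rho$ at one time. Let $d=(d_1,d_2)$ be its diagonal entries in $S_u$, and let $x$ be its off-diagonal entry. Their Wishart density is proportional to
$$
(d_1d_2-x^2)^{(n-3)/2}\exp\left\{-\frac{n(d_1+d_2-2\rho x)}{2(1-\rho^2)}\right\},\qquad d_1,d_2>0,\quad x^2<d_1d_2.
$$
Factor it as $\pi_\rho(d)q_\rho(x\mid d)$. Since $n\ge3$, the density $q_0(\cdot\mid d)$ is log-concave.

**Lemma 1.** *Let $\rho,\rho',\rho''\in[0,a]$, where $a\le a_0$.*

*(a) The second moment of $\pi_\rho$ relative to $\pi_0$ is $(1-\rho^4)^{-1}$.*

*(b) The second moment of $\pi_{\rho'}q_{\rho''}$ relative to $\pi_\rho q_\rho$ is at most $\exp(Cna^2)$.*

*(c) Fix $d$. Let $x$ and $x'$ be the $U$-quantiles of $q_0$ and $q_\rho$, where $U$ is uniform on $(0,1)$. The density $\bar q$ of $(x+x')/2$ satisfies $\int\bar q^2/q_0\le\int q_\rho^2/q_0$.*

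*Proof.* (a) Kibble's (1941) expansion of the bivariate gamma density is $\pi_\rho/\pi_0=\sum_{k\ge0}\rho^{2k}\ell_k(d_1)\ell_k(d_2)$, where the $\ell_k$ are the orthonormal polynomials of the law of $\chi^2_n/n$. The second moment is therefore $\sum_k\rho^{4k}$.

(b) For a single bivariate observation, take the moment of order $6$ or $-6$, under $\rho$, of the likelihood ratio of $\rho'$ to $\rho$. It is a smooth function of $(\rho,\rho')$ near the origin. It is at least one by Jensen's inequality, and it equals one when $\rho=\rho'$. Hence it is at most $1+C(\rho-\rho')^2$. For $n$ observations it is at most $\exp(Cna^2)$. By the conditional Jensen inequality, the same bound holds for the likelihood ratios of $(d,x)$ and of $d$. Now apply Hölder's inequality to
$$
\frac{\pi_{\rho'}q_{\rho''}}{\pi_\rho q_\rho}=\frac{\pi_{\rho'}}{\pi_\rho}\cdot\frac{\pi_\rho}{\pi_{\rho''}}\cdot\frac{\pi_{\rho''}q_{\rho''}}{\pi_\rho q_\rho}.
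$$

(c) This is a one-dimensional displacement convexity argument (McCann 1997). Put $\bar x=(x+x')/2$. Differentiating the quantile functions shows that $\bar q(\bar x)$ is the harmonic mean of $q_0(x)$ and $q_\rho(x')$, so it is at most their geometric mean. Log-concavity gives $q_0(\bar x)\ge\{q_0(x)q_0(x')\}^{1/2}$. Thus
$$
\bar q(\bar x)/q_0(\bar x)\le\{q_\rho(x')/q_0(x')\}^{1/2}.
$$
Taking expectations gives $\int\bar q^2/q_0\le(\int q_\rho^2/q_0)^{1/2}\le\int q_\rho^2/q_0$. ∎

Let $D=(d(u),x(u))_{u\le m}$ denote the data of one pair, and let $P_l$ be its law under $f_l$. Fix $l\ge1$. Independently over $u$, draw $d(u)$ from $\pi_{f_l(u)}$ and draw an independent uniform variable $U(u)$. For $i=0,\ldots,l$, let $D^i$ have these diagonal entries, and let its entry $x(u)$ be the $U(u)$-quantile of
$$
q_{f_l(u)1(u>s_i)}(\cdot\mid d(u)).
$$
Then $D^l$ has law $P_l$. Moreover, $D^i$ and $D^{i+1}$ differ only in the entries $x(u)$ with $s_{i+1}<u\le s_i$.

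**Lemma 2.** *For $0\le i<l$, the laws of $D^i$, $D^{i+1}$ and $(D^i+D^{i+1})/2$ have second moments at most $R$ relative to $P_i$.*

*Proof.* Each second moment is a product over $u$. For $u>s_i+w$, the laws agree and the factor is one. For $u\le s_{i+1}$, only the law of $d(u)$ differs, and Lemma 1(a) bounds the factor by $\exp(2a^4)$. At most $2w$ times remain. At each of them Lemma 1(b), together with Lemma 1(c) for the midpoint, bounds the factor by $\exp(Cna^2)$. ∎

A *record* consists of a label and the data of one pair. An *array* consists of $K$ records. Consider only the candidates whose edges all belong to the $K$ pairs. By A1 and A2, their criteria are concave functions of the data in the array. The *winner* is the first minimizer among these candidates, if there is one. It does not depend on the labels.

An array is *clean* if it has a winner and the winner has no premature edge. Its *null entries* are the $x_k(u)$ with $u\le s_{J_k}$. On $\mathcal A$, the observed array is clean and the selected candidate is its winner.

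**Lemma 3.** *Fix the labels and all entries other than the null entries. The clean arrays then form a convex set, and they all have the same winner.*

*Proof.* Let $\theta$ and $\theta'$ be the winners of two clean arrays. By A2, each of $F_\theta$ and $F_{\theta'}$ takes the same value at both arrays. The comparison between them, including the tie rule, is thus the same at both arrays, so $\theta=\theta'$. On the segment between the arrays, $F_\theta$ is constant. By A1, every other criterion is at least the smaller of its two endpoint values. Hence $\theta$ wins on the whole segment. ∎

Fix all records except the $k$th. Say that a *flip* occurs at step $i$ if the array is clean with $k$th record $(i,D^i)$, but not with $(i,D^{i+1})$.

**Lemma 4.** *Suppose that the array is clean with $(0,D^0)$, and that no flip occurs at steps $0,\ldots,l-1$. Then it is clean with $(l,D^l)$, and its winner never joins pair $k$.*

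*Proof.* Let $\theta$ be the winner with $D^0$. Since $s_0=m$, it never joins pair $k$. Suppose that $\theta$ wins with $D^i$. The array is then clean whatever the $k$th label is, and in particular with $(i,D^i)$. As there is no flip, it is clean with $(i,D^{i+1})$. These two arrays differ only in null entries, so $\theta$ wins with $D^{i+1}$ by Lemma 3. The claim follows by induction. ∎

**Lemma 5.** *Let $Q_1,\ldots,Q_T$ have second moments at most $V$ relative to $\nu$. Choose $T$ distinct positions, uniformly and in order, among $K'\ge T$. Draw these coordinates from $Q_1,\ldots,Q_T$ and the others from $\nu$, independently. The resulting law has $\chi^2$-divergence at most $(1+TV/K')^T-1$ from $\nu^{\otimes K'}$.*

*Proof.* Expand the squared likelihood ratio using two independent choices of positions. By the Cauchy–Schwarz inequality, each shared position contributes a factor of at most $V$. Every other position contributes one. The second moment is thus at most $EV^H$, where the overlap $H$ is hypergeometric. Expectations of convex functions of $H$ are at most those under the binomial law with parameters $T$ and $T/K'$ (Hoeffding 1963, Theorem 4). This gives the bound. ∎

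The next lemma adapts the argument of Black, Blais and Harms (2024) for convex subsets of $\{-1,0,1\}^K$. It uses the theorem of Sparre Andersen (1954) in the following form. If $r$ real random variables have a joint law that is invariant under permutations and under individual sign changes, then all their partial sums are nonnegative with probability at least $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$.

**Lemma 6.** *Let $(i,D^-)$ and $(i,D^+)$ be random records that differ only in null entries. Suppose that their laws, and the law of their midpoint, have second moments at most $V$ relative to a law $\nu$. Insert each of the two at the same uniform position in an array whose other records are independent draws from $\nu$. The probability $\gamma$ that exactly one of the two arrays is clean satisfies $\gamma\le C(V/K)^{1/5}$.*

*Proof.* We may assume that $K/V$ exceeds a large constant. Put $T=\lfloor(K/V)^{2/5}\rfloor$. Choose distinct uniform positions $k_1,\ldots,k_T$, and attach an independent copy of $(D^-,D^+)$ to each. Start with the midpoint records at these positions and independent draws from $\nu$ elsewhere. At step $t$, move record $k_t$ to one of its two endpoints, chosen by a fair coin. Let $Y$ be the number of steps at which the array changes from clean to unclean or back.

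We first bound $EY$ from above. Condition on the other records and on the unordered collection of chosen positions with their attached copies. The order and the coins remain uniform. The walk stays in a set of at most $3^T$ arrays that differ only in null entries.

By Lemma 3, an unclean array in this set lies outside the convex hull of the clean arrays in the set. Some linear functional is therefore larger at that array than at each of the clean ones. When the walk reaches this array, the remaining increments of the functional are, given the past, a uniformly ordered list of fixed numbers with independent fair signs. By Sparre Andersen's theorem, the walk never becomes clean again with probability at least $1/(2\sqrt T)$. The expected number of maximal unclean stretches is thus at most $2\sqrt T$. Hence $EY\le4\sqrt T$.

We next bound $EY$ from below. Fix $t$ and condition on $k_t$. The other $K-1$ records at step $t$ are independent of the $t$th copy and coin. Their law has the form in Lemma 5 with $T-1$ special records, because an equal mixture of the endpoint laws also has second moment at most $V$. Its divergence from $\nu^{\otimes(K-1)}$ satisfies $\chi^2\le CT^2V/K$.

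Under $\nu^{\otimes(K-1)}$, a change at step $t$ has probability at least $\gamma/2$, since whenever the endpoints disagree, one of them disagrees with the midpoint. By Chebyshev's inequality, the likelihood ratio is below $1/2$ with probability at most $4\chi^2$. The actual probability of a change is therefore at least $\gamma/4-2\chi^2$.

Summing over $t$ and comparing the two bounds gives $\gamma\le16T^{-1/2}+CT^2V/K\le C(V/K)^{1/5}$. ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\nu$ be the law of a record with a uniform label $J$ and data from $P_J$. Put $V=(L+1)R$. We may assume that $V\le K$, since otherwise the bound is trivial. For a uniform position $k$,
$$
E(\hat W1_{\mathcal A})\le P(\text{the array is clean and its winner joins pair }k).
$$
Condition on $J_k=l$. If $l=0$, the probability on the right is zero. If $l\ge1$, represent the $k$th record as $(l,D^l)$.

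Let $\mathcal B_0$ and $\mathcal B_l$ be the events that the array is clean with $(0,D^0)$ and with $(l,D^l)$, respectively. Fixing the label multiplies a second moment by $L+1$. By Lemma 2, both records therefore have second moments at most $V$ relative to $\nu$.

Apply Lemma 5 with $T=1$. Both arrays are within total variation distance $\frac12(V/K)^{1/2}$ of $\nu^{\otimes K}$. Being clean is a property of the array alone, so
$$
P(\mathcal B_l)-P(\mathcal B_0)\le(V/K)^{1/2}.
$$
By Lemmas 2 and 6, each of the $l$ possible flips has probability at most $C(V/K)^{1/5}$. Lemma 4 then gives
$$
P(\mathcal B_l,\ \text{the winner never joins pair }k)\ge P(\mathcal B_0)-CL(V/K)^{1/5}.
$$
Subtracting this from $P(\mathcal B_l)$ bounds the required probability by $(V/K)^{1/2}+CL(V/K)^{1/5}$. This is at most $CL^{6/5}(R/p)^{1/5}$. ∎

*Proof of Theorem 2.* (a) For each value of $J_1$, the observed array is unclean with probability at most $\delta$. Let $J_1=l\ge1$. By Lemma 2 and the Cauchy–Schwarz inequality, each of the $2l$ arrays with first record $(i,D^i)$ or $(i,D^{i+1})$, $i<l$, is unclean with probability at most $(R\delta)^{1/2}$. By Lemma 4,
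$$
P(\text{there is no winner, or the winner joins pair }1)\le2L(R\delta)^{1/2}. \tag{S.1}
$$
This also holds for $l=0$. The selected candidate is the winner except with probability $\delta$, which proves (a).

(b) Let $\delta_k$ be the largest probability, over the values of $J_k$, that the $k$th two-node problem is unclean. The full array is clean only if all $K$ problems are clean, and these problems are independent. Choosing the worst label for each gives $\prod_k(1-\delta_k)\ge1/2$. Hence $\sum_k\delta_k\le\log2$. Apply (S.1) to each two-node problem, and average over $k$ using the concavity of the square root. ∎

### S3. Proof of Theorem 3

We first show that, with probability at least $1-\delta$, for all $i<j$,
$$
X=\rho+\varepsilon+b,\qquad\max_I\|\Pi_I\varepsilon\|\le\kappa,\qquad\max_u|b(u)|\le\beta. \tag{S.2}
$$
Fix $u$, and write $\Sigma=\Sigma(t_u)$, $\Theta=\Sigma^{-1}$, $Z=S_u-\Sigma$ and $H=\tilde\Theta_u-\Theta$. By Bernstein's inequality, with probability at least $1-\delta/2$, all entries of $Z$ are $O((\Lambda/n)^{1/2})$ at all times. The columns of $\Theta$ have bounded $\ell_1$ norm. They are therefore feasible, and the columns of $\tilde\Theta_u$ have no larger $\ell_1$ norm.

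It follows that each column of $H$ satisfies $\|\Sigma H_i\|_\infty\le2\lambda$, and hence $\|H_i\|_\infty\le C\lambda$. The comparison of $\ell_1$ norms also gives $\|H_i\|_1\le2(d_0+1)\|H_i\|_\infty$. In the identity
$$
\hat\Theta_u=\Theta-\Theta Z\Theta-H'Z\Theta-\Theta ZH-H'S_uH,
$$
the last three terms thus have entries of order $\Lambda/n$.

A Taylor expansion now gives $X(u)=\rho(u)+\varepsilon(u)+O(\Lambda/n)$. Here $\varepsilon(u)$ is a linear combination of three entries of $\Theta Z\Theta$, with bounded nonrandom coefficients. In the paired case, take $\varepsilon(u)=Z_{ij}$ and $b=0$.

In both cases, the $\varepsilon(u)$ are independent. Each is an average of $n$ independent centered variables with bounded subexponential norm. If $\|e\|=1$, then $\max_u|e(u)|\le m^{1/2}$, and Bernstein's inequality gives
$$
P\{|\langle\varepsilon,e\rangle|>zN^{-1/2}\}\le2\exp\{-c\min(z^2,z\sqrt n)\}.
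$$
Take $z=C\sqrt\Lambda$. A union bound over node pairs, intervals, and orthonormal bases of the ranges of the $\Pi_I$ proves (S.2).

Assume (S.2). An interval on which $\rho$ vanishes is not significant, which proves the first claim.

Let $\tilde\rho$ have $\tilde M$ pieces. The difference $\tilde\rho-g$ is a polynomial on each of at most $M+\tilde M$ intervals. Comparing the criterion of Step 1 at $\tilde\rho$ and at $g$ gives
$$
\|\tilde\rho-\rho\|^2\le\|g-\rho\|^2+2\{\kappa(M+\tilde M)^{1/2}+\beta\}\|\tilde\rho-g\|+8\kappa^2(M-\tilde M).
$$
Using $2xy\le4x^2+y^2/4$, we obtain
$$
\|\tilde\rho-\rho\|^2\le3\|g-\rho\|^2+32\kappa^2M+16\beta^2.
$$

Take a minimal cover of $\hat E$ by the intervals that define it. Each point lies in at most two of them, so there are at most $2/\eta$. Trim them to be disjoint, and cut them at the breakpoints of $g$. This partitions $\hat E$ into at most $M+2/\eta$ intervals, none of which is significant. On each of them, $\|\Pi_I\rho\|\le2\kappa+2\beta(|I|/m)^{1/2}$. Hence
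$$
\|\rho1_I\|^2=\|\rho1_I-\Pi_I\rho\|^2+\|\Pi_I\rho\|^2\le\|(\rho-g)1_I\|^2+8\kappa^2+8\beta^2|I|/m.
$$
Sum over $I$, and use $\|\hat\rho-\rho\|^2\le\|\tilde\rho-\rho\|^2+\|\rho1_{\hat E}\|^2$. ∎

### S4. Proof of Theorem 4

Write $r=r_\alpha$ and $h=(\log p/N)^{1/3}$. Let $w=1$ if $\alpha=0$, and $w=\lceil mh\rceil$ if $\alpha=1$. Note that $r_1=r_0$ when $mh\le1$, and $r_1=h$ otherwise. The assumptions give
$$
\log p\le nwr^2\le2\log p,\qquad mr^4\le\log p,\qquad w\le m/8. \tag{S.3}
$$

(a) Let $a=c_1r$, with $c_1$ so small that $a\le a_0$ and $R\le p^{1/14}$. Let
$$
L=\min\{\lfloor m/(2w)\rfloor,\lfloor p^{1/7}\rfloor\}\ge4.
$$
Take $\varphi\equiv1$ if $\alpha=0$, and $\varphi(v)=\min\{1,v/(ma)\}$ if $\alpha=1$. In the second case $a\le w/m$. In both cases, therefore, all networks in C1 belong to $\mathcal F_\alpha$.

Theorem 1 gives $E(\hat W1_{\mathcal A})\le Cp^{-1/70}$ for each selector in the list. By Markov's inequality and a union bound, with probability at least $3/4$ every listed selector either has a false edge or has $\hat W\le1/8$. With probability at least $7/8$, at least $K/4$ labels are $L/2$ or larger.

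These two events intersect the event on which the estimator succeeds, since the latter has probability at least $1/2$. On the intersection, at least $K/8$ pairs with label $l\ge L/2$ are estimated by zero. For such labels, $\|f_l\|^2\ge a^2(l-1)w/m\ge a^2Lw/(4m)$. By (S.3),
$$
\epsilon^2\ge\frac{a^2Lw}{32m}\ge c\min\{r^2,\ p^{1/7}\log p/N\}.
$$

(b) Divide the grid into consecutive blocks with between $w$ and $2w-1$ points. In (2.1), require $\Theta_u$ to be constant on blocks, and use the penalty $\lambda_1\sum_u\sum_{i\ne j}|(\Theta_u)_{ij}|$. On each block this is the graphical LASSO applied to the block average $\bar S$.

By (S.3) and Bernstein's inequality, with probability at least $1/2$ every entry of every $\bar S$ is within $Cr$ of its mean. Within a block, $\rho_k$ varies by at most $2r$. Take $\lambda_1$ to be a large constant multiple of $r$. Then $|\bar S_{ij}|\le\lambda_1$ whenever $i\ne j$ and $\rho^{ij}$ vanishes somewhere in the block.

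Let $\hat\Sigma$ have the diagonal of $\bar S$, and the off-diagonal entries of $\bar S$ soft-thresholded at $\lambda_1$. It is positive definite and block diagonal with $2\times2$ blocks. Its inverse has off-diagonal entries of the opposite sign, so it satisfies the optimality conditions of the graphical LASSO. This solution has no false edge, and its partial correlations are within $Cr$ of the true ones at every time.

(c) Apply the paired case of Theorem 3 with $q_0=1$, $\eta=1/3$, $\delta=1/2$, $g=\rho^{ij}$ and $M\le3$. ∎

### S5. Proof of Theorem 5

**A common construction.** Suppose that the partial correlation at a given time is $\rho$. The sample second moments in the directions $(1,\pm1)/\sqrt2$ are then $b_\pm/(1\mp\rho)$, where $b_+$ and $b_-$ are independent $\chi_n^2/n$ variables. Hence
$$
\frac{S_{11}+S_{22}}2=v(\rho,b):=\frac12\left(\frac{b_+}{1-\rho}+\frac{b_-}{1+\rho}\right),\qquad S_{12}-\rho\,v(\rho,b)=\xi(b):=\frac{b_+-b_-}2.
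$$
After halving the penalty $P$, the optimality condition for the estimate $g$ is
$$
\xi(b)+v(\rho,b)(\rho-g)\in\partial P(g),
$$
where subgradients refer to $\langle\cdot,\cdot\rangle$.

Let $\Delta$ be a multiple of $1/m$, chosen below. In this proof put $L=\lfloor1/(2\Delta)\rfloor$, $\tau_l=1-l\Delta$ and $f_l=\rho_{\tau_l}$. For $l=0,\ldots,L$, we generate data from a function $\rho_l^*$ that differs from $f_l$ only on $I_l=(\tau_{l+1},\tau_l]$. The difference will be uniformly small, with $N\|\rho_l^*-f_l\|^2\le32A$ for a large constant $A$. The constants $C$ below do not depend on $A$.

As in Lemma 1(b), the law under $\rho_l^*$ has second moment at most $e^{CA}$ relative to the law under $f_l$. Take $\delta_0=e^{-CA}/16$. Under $\rho_l^*$, with probability at least $3/4$, the estimate then vanishes on $[0,\tau_l]$ and is within $r$ of $f_l$. Since $n\ge C\log m$, with probability at least $3/4$ all $b_\pm(u)$ lie in $[1/2,2]$.

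Write $b_\pm(u)=|Z_\pm(u)|^2/n$, where $Z$ is standard Gaussian in $\mathbb R^{2N}$. Condition $Z$ on the two events above. The conditional law has relative entropy at most $\log2$. Talagrand's (1996) inequality states that the squared 2-Wasserstein distance from the standard Gaussian law is at most twice the relative entropy. We can therefore couple vectors $Z^l$ having these conditional laws with one standard Gaussian vector $Z$, so that $E|Z^l-Z|^2\le2\log2$.

Let $\bar b$ be computed from $Z$ and clipped to $[1/2,2]$. This clipped map is $Cn^{-1/2}$-Lipschitz. The values $b^l$ computed from $Z^l$ thus satisfy $E\|b^l_\pm-\bar b_\pm\|^2\le C/N$.

Put $\bar P(g)=P(g)-\langle\xi(\bar b),g\rangle$ and $v(\rho)=v(\rho,\bar b)$. For $\rho\in[0,1/2]$, the function $v$ lies in $[1/2,8/3]$ and is Lipschitz. Let $g_l$ be the estimate computed from $(\rho_l^*,Z^l)$, and let $e_l=g_l-f_l$. Then $g_l=0$ on $[0,\tau_l]$, $\|e_l\|\le r$, and
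$$
\psi_l:=v(\rho_l^*)(\rho_l^*-g_l)+\zeta_l\in\partial\bar P(g_l),\qquad E\|\zeta_l\|^2\le C/N. \tag{S.4}
$$

**Proof of (a).** Since $m^2\ge n$, we can choose $\Delta$ between $(A/N)^{1/3}$ and $2(A/N)^{1/3}$. We may assume that $r\le\Delta$. Let
$$
\rho_l^*=f_l+(\Delta+f_{l+1})1_{I_l},\qquad\mu_l=\langle\psi_l,1_{(\tau_l,1]}\rangle.
$$
Convexity gives $\langle\psi_{l+1}-\psi_l,g_{l+1}-g_l\rangle\ge0$. We bound the summands of this inner product. They vanish for $t\le\tau_{l+1}$.

For $t>\tau_l$, we have $g_{l+1}-g_l=\Delta+e_{l+1}-e_l$ and
$$
\psi_{l+1}-\psi_l=-v(f_{l+1})(e_{l+1}-e_l)+\omega,\qquad|\omega|\le|\zeta_l|+|\zeta_{l+1}|+C\Delta|e_l|.
$$
The summand is at most $\Delta(\psi_{l+1}-\psi_l)+C\omega^2$.

For $t\in I_l$, we have $g_l=0$ and
$$
\psi_{l+1}-\psi_l=-v(f_{l+1})(g_{l+1}+\Delta)+\omega,\qquad|\omega|\le|\zeta_l|+|\zeta_{l+1}|+C\Delta^2.
$$
The summand is at most
$$
-\Delta v(f_{l+1})g_{l+1}+C\omega^2=\Delta\psi_{l+1}-\Delta v(f_{l+1})f_{l+1}-\Delta\zeta_{l+1}+C\omega^2.
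$$
Since $\langle f_{l+1},1_{I_l}\rangle\ge\Delta^2/2$, summing and taking expectations gives
$$
\Delta\,E(\mu_{l+1}-\mu_l)\ge\Delta^3/4-C(\Delta^{3/2}N^{-1/2}+N^{-1}+\Delta^2r^2+\Delta^5).
$$
The right side is at least $\Delta^3/8$ when $A$, and then $N$, are large. Hence $E(\mu_L-\mu_0)\ge\Delta/32$. On the other hand, (S.4) gives $E|\mu_l|\le C(r+N^{-1/2})$. As $N^{-1/2}\le\Delta^{3/2}$, it follows that $r\ge c\Delta$.

**Proof of (b).** We may assume that $r\le1$. Take $\Delta=1/m$, $\gamma=(A/n)^{1/2}$ and $\rho_l^*=f_l+\gamma1_{I_l}$. The set $I_l$ now contains only the grid point $\tau_l$. Put $\bar v=v(1/2)$ and
$$
H_l=\bar P(g_l)+\tfrac12\langle\bar ve_l,e_l\rangle.
$$
We bound $m(H_{l+1}-H_l)$ from below, using $\bar P(g_{l+1})-\bar P(g_l)\ge\langle\psi_l,g_{l+1}-g_l\rangle$. Times $t<\tau_l$ contribute zero. Each time $t>\tau_l$ contributes
$$
\tfrac12\bar v(e_{l+1}-e_l)^2+\zeta_l(e_{l+1}-e_l)\ge-\zeta_l^2.
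$$
The time $\tau_l$, where $\psi_l=v(\gamma)\gamma+\zeta_l$, contributes
$$
\psi_lg_{l+1}+\tfrac12\bar v(g_{l+1}-\tfrac12)^2\ge\psi_l/2-\psi_l^2.
$$
Since $\sum_uE\zeta_l(u)^2\le C/n$, the sum of these lower bounds has expectation at least $\gamma/4-C(n^{-1/2}+\gamma^2)$. This is at least $\gamma/8$ when $A$, and then $n$, are large. Summing over $l$ gives $E(H_L-H_0)\ge\gamma/24$.

Both $g_L$ and $g_0$ vanish on $[0,\tau_L]$ and are bounded by one. Convexity and (S.4) therefore give
$$
H_L-H_0\le\langle\psi_L,g_L-g_0\rangle+Cr^2\le C(r+\|\zeta_L\|).
$$
Thus $\gamma\le C(r+N^{-1/2})$, and $r\ge c\gamma$ for large $m$. ∎
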